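# Hiding Sensor Covariances for All Time in Interactive Multi-Sensor Fusion: A Power-Boundedness Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the intrinsic randomness of a linear Gaussian plant can hide the noise covariances of its sensors over an infinite horizon. We consider $L\ge2$ sensors with a common observation matrix, whose private covariances lie in a finite set with a strictly largest element. The sensors share no keys but hear each other's broadcasts. The whole transcript must be $(\varepsilon,\delta)$-locally differentially private against the fusion center and any other party with no measurements of its own. The price of privacy is the least worst-case excess of the long-run mean square error over that of the centralized Kalman filter, among all nonlinear interactive protocols.

For a controllable and observable plant and fixed $\delta\in(0,1)$, we prove that the price tends to zero as $\varepsilon\to\infty$ if and only if the state matrix is power-bounded. For power-bounded plants and $0<\delta<1/2$, the price is $\Theta(e^{-\varepsilon})$. For every other plant, the fusion center can recover part of its own mean square error from the transcript, and the price stays bounded away from zero. If all eigenvalues lie outside the unit circle, degrading every sensor to the worst covariance is exactly optimal at $\delta=0$ and as $\delta\to0$, whatever $\varepsilon$ is.

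## 1 Introduction

In multi-sensor fusion estimation (MSFE), several sensors report to a fusion center (FC) that tracks the state of a plant. Differential privacy entered this subject through private filtering [2], where noise is injected to protect individual signals. Recent work treats finite-horizon fusion under Rényi privacy [3] and steady-state estimation of stable plants under pointwise maximal leakage [4]. In these works the secret is a measurement or a state.

Yan, Chen and Huang [1] proposed a different goal. Their local differential privacy (LDP) asks that sensors with different error covariances be hard to tell apart. They observed that the noise already in the system may achieve this with no loss of accuracy. Their guarantee concerns one time instant. A covariance, however, stays fixed while data accumulate, and it can be identified without access to the state [5]. The question is therefore whether intrinsic randomness still helps when the eavesdropper records every link forever.

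Privacy of a distributional parameter fits the Pufferfish framework [6]. The closest earlier mechanism is the model randomization of Nekouei, Sandberg, Skoglund and Johansson [7]. It draws a pseudo-parameter under a mutual information constraint and transforms a measurement stream to fit the corresponding model. Fusion adds two obstacles. Separate sensors must jointly reproduce the cross-correlations of the claimed model, and the result must still track the true state. Hiding which party holds information is also the subject of cryptogenography [8], which has no dynamics. To our knowledge, no earlier result determines when covariance privacy can be sustained at small cost in MSFE.

The contributions, under the assumptions of Section 2, are as follows.

1. **An intrinsic mechanism for all time.** If the state matrix $A$ is power-bounded, the price of lifetime $(\varepsilon,\delta)$-LDP is $O(e^{-\varepsilon})$ for every $\delta>0$. If $A$ is Schur stable, it is $O(\Delta^2e^{-\varepsilon})$, where $\Delta$ measures the spread of the covariances. This second bound is uniform in the number of sensors when their total information is kept in a fixed range. Equalizing the sensors by injected noise costs at least a multiple of $\Delta$.
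2. **A matching converse.** For a fixed number of sensors and fixed $\delta<1/2$, every protocol pays $\Omega(\Delta^2e^{-\varepsilon})$.
3. **The exact boundary.** If $A$ is not power-bounded and $\delta<1$, the price has a positive lower bound independent of $\varepsilon$. If every mode is strictly unstable, we determine the price exactly as $\delta\to0$. The two examples of [1] fall on opposite sides of this boundary.

Several ingredients are borrowed. Correlated observations as a resource for secrecy go back to Maurer [9], and randomized response to Warner [10]. Reporting a random model and then imitating it is the idea of [7]. Steering a filter while keeping its innovations white appears in Kyle's insider trading model [11] and in stealthy attacks on estimators [12]. The converse adapts the cut-and-paste property of communication protocols [13].

Section 2 formulates the problem. Section 3 constructs the mechanisms, and Section 4 proves the lower bounds. Section 5 evaluates two examples, and Section 6 concludes.

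**Notations.** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, and $\preceq$ the Loewner order. $D(\cdot\|\cdot)$ is relative entropy, and $a^+=\max\{a,0\}$. A matrix is *Schur* if its spectral radius is below one. It is *power-bounded* if $\sup_k\|A^k\|<\infty$, that is, if its spectral radius is at most one and its eigenvalues on the unit circle are semisimple.

## 2 Problem Formulation

Consider, for $k\ge1$ and $i=1,\dots,L$ with $L\ge2$,

$$
x_k=Ax_{k-1}+w_k,\qquad y_{i,k}=Cx_k+v_{i,k},\tag{1}
$$

where $x_k\in\mathbb R^n$ and $y_{i,k}\in\mathbb R^m$. The variables $x_0\sim\mathcal N(0,\Sigma_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_{i,k}\sim\mathcal N(0,R_i)$ are independent. The following assumptions hold throughout.

- $(A,Q^{1/2})$ is controllable, $(A,C)$ is observable, $C$ has full row rank, and $\Sigma_0\succ0$.
- Each $R_i$ lies in a public set $\mathcal R$ of $q\ge2$ positive definite matrices. One element $\bar R$ satisfies $R\prec\bar R$ for all other $R\in\mathcal R$.

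The *configuration* is $\theta=(R_1,\dots,R_L)$, and $\bar\theta=(\bar R,\dots,\bar R)$. Fix $\alpha,\beta>0$ and define the sensitivity $\Delta$ by

$$
\alpha I\preceq R/L\preceq\beta I\quad(R\in\mathcal R),\qquad \Delta=\max_{R\in\mathcal R}\|\bar R-R\|/L.
$$

Put $\Lambda_\theta=\sum_iR_i^{-1}$. The weighted mean $\bar y_k=\Lambda_\theta^{-1}\sum_iR_i^{-1}y_{i,k}$ is a sufficient statistic, with noise covariance $\Lambda_\theta^{-1}$. The centralized Kalman filter is

$$
\hat x_k=A\hat x_{k-1}+K_k(\bar y_k-CA\hat x_{k-1}),\qquad K_k=P_kC^{\mathrm T}\Lambda_\theta,\tag{2}
$$

with $\hat x_0=0$ and error covariance $P_k$. We use the following standard facts [14]. From any initial covariance, $P_k$ converges to a limit $P_\theta\succ0$, and $(I-K_kC)A$ converges to a Schur matrix. Moreover, $P_k$ decreases when $\Lambda_\theta$ increases.

Call a centered Gaussian sequence $(g_k)$ *short-memory* if $\|\mathbb E g_jg_k^{\mathrm T}\|\le c\rho^{|j-k|}$ for some $c$ and some $\rho<1$. The Kalman error is short-memory. For any such sequence, $\sum_{k\le T}|g_k|^2$ has variance $O(T)$. Chebyshev's inequality along perfect squares then gives

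$$
\frac1T\sum_{k\le T}\big(|g_k|^2-\mathbb E|g_k|^2\big)\to0\quad\text{in }L^2\text{ and almost surely}.\tag{3}
$$

A *protocol* prescribes, for each time $k$, a finite sequence of public broadcasts with values in standard Borel spaces. Each broadcast is a measurable function of the earlier broadcasts and of the speaker's own covariance, measurements up to time $k$, and private random seed. The seeds are independent. The FC outputs a function $f_k$ of the transcript $\tau_k$ up to time $k$. Feedback from the FC and public coins are included, since a sensor can simulate them.

**Definition 2.1 (Lifetime LDP).** A protocol is $(\varepsilon,\delta)$-LDP if

$$
\mathbb P_\theta(\tau_\infty\in S)\le e^\varepsilon\,\mathbb P_{\theta'}(\tau_\infty\in S)+\delta
$$

for every measurable $S$ and all configurations $\theta,\theta'$ that differ at one sensor.

This is the transcript form of interactive LDP [15], applied to the covariances. The probabilities include all the noises in (1), so intrinsic randomness counts toward privacy.

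**Definition 2.2 (Price of privacy).** Let

$$
\mathcal E_\theta=\limsup_{T\to\infty}\frac1T\sum_{k\le T}\mathbb E_\theta|x_k-f_k|^2,\qquad
\Psi(\varepsilon,\delta)=\inf\max_\theta\big(\mathcal E_\theta-\operatorname{tr}P_\theta\big),
$$

where the infimum runs over all $(\varepsilon,\delta)$-LDP protocols and FC estimators.

The benchmark is the *Gaussian mechanism*, in which sensor $i$ broadcasts $y_{i,k}$ plus independent $\mathcal N(0,\bar R-R_i)$ noise. It is $(0,0)$-LDP, so

$$
\Psi(\varepsilon,\delta)\le\Psi_{\mathrm G}:=\operatorname{tr}P_{\bar\theta}-\min_\theta\operatorname{tr}P_\theta.\tag{4}
$$

**Remark 2.1.** The FC is not told $\theta$, so an eavesdropper may know everything that the FC knows. Definition 2.1 gives no protection against a party that also measures the state. In particular, the sensors in Section 3 learn each other's covariances. Our protocols also have a start-up period whose length depends on $\varepsilon$ and $\delta$. The long-run average does not charge for it.

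## 3 Intrinsic Mechanism for Lifetime LDP

The mechanism has three parts. The sensors exchange their covariances under cover of the process noise. They publish a randomized configuration. They then send white noise, built so that the Kalman filter of the published configuration tracks the true state.

**Lemma 3.1 (Covert exchange).** For every $\gamma>0$ there is a finite protocol after which all sensors know $\theta$ with probability at least $1-\gamma$. For each $\theta$, its messages are linear in the noises and are i.i.d. $\mathcal N(0,1)$.

*Proof.* Let $\sum_{j=0}^n\chi_js^j$ be the characteristic polynomial of $A$. On a window $\{k,\dots,k+n\}$, let $r_i$ be the first coordinate of $\sum_j\chi_jy_{i,k+j}$. By the Cayley–Hamilton theorem, $r_i$ is the sum of a term in the measurement noise of sensor $i$ and the common term

$$
r=C_1\sum_{l=1}^n\Big(\sum_{j\ge l}\chi_jA^{j-l}\Big)w_{k+l},
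$$

where $C_1$ is the first row of $C$. If $r$ had variance zero, taking $l=n,\dots,1$ would give $C_1A^jQ^{1/2}=0$ for all $j<n$. Controllability excludes this.

To send a bit $b\in\{\pm1\}$, sensor $i$ broadcasts $b\,r_i/\sqrt{\operatorname{Var}r_i}$ at the end of each of $N$ windows. All windows are disjoint and each has one speaker, so the messages are i.i.d. standard normal. Another sensor $j$ multiplies each message by its own $r_j$. The products are i.i.d., and their mean has the sign of $b$. Finitely many bits describe $\theta$, so a large $N$ suffices. ∎

For the rest of this section, $A$ is power-bounded. Choose coordinates $x=(x^s,\xi)$ in which $A=\operatorname{diag}(A_s,A_c)$, with $A_s$ Schur and $A_c$ orthogonal. Either block may be absent. Errors are still measured in the original norm. Let $Q_c$ be the $\xi$-block of $Q$.

By observability, a fixed linear function $\check x_{i,k}$ of $y_{i,k-n+1},\dots,y_{i,k}$ equals $x_k$ plus a fixed linear function of the noises at those times. Write $\check\xi_{i,k}$ for its $\xi$-part.

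The *report* $\hat\theta=(\hat R_1,\dots,\hat R_L)$ is drawn by independent randomized response. Each $\hat R_i$ equals $R_i$ with probability $e^\varepsilon/(e^\varepsilon+q-1)$, and is otherwise uniform on the other elements of $\mathcal R$. Fix $M\ge1$. Put $M'=1$ if $\hat\theta=\theta$ and $M'=M$ otherwise, and define

$$
\Sigma_{\theta,\hat\theta}=\lim_{t\to\infty}\operatorname{Cov}_\theta\big((x^s_t,\ \xi_t-\check\xi_{1,t})\big)+\operatorname{diag}(0,M'I).
$$

The limit exists because $A_s$ is Schur. The sum is positive definite by controllability.

We first work in an *ideal model*. All sensors know $(\theta,\hat\theta)$, and the FC knows $\hat\theta$. Given $\hat\theta$, the initial state is $\mathcal N(0,\Sigma_{\theta,\hat\theta})$. At each time $k\ge n$, sensors $1,\dots,L$ broadcast vectors $z_{i,k}\in\mathbb R^m$ in turn.

**Lemma 3.2 (Reduction to the ideal model).** Suppose that a rule in the ideal model has the following properties for every pair $(\theta,\hat\theta)$:

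(a) the $z_{i,k}$ are i.i.d. $\mathcal N(0,I)$;

(b) $\limsup_TT^{-1}\sum_{k\le T}|x_k-f_k|^2\le B$ almost surely, for a constant $B$.

Let $\mathcal E^{\rm id}_\theta$ be its long-run mean square error, averaged over $\hat\theta$. Then, for every $\delta>0$,

$$
\Psi(\varepsilon,\delta)\le\max_\theta\big(\mathcal E^{\rm id}_\theta-\operatorname{tr}P_\theta\big).
$$

*Proof.* Fix $\gamma>0$. Put $b=\max_\theta\mathbb E_\theta|\check x_{1,k}-x_k|^2$ and $B'=2B+2b+1$. The real protocol is as follows, with $t$ and $B_0$ chosen below.

1. Run Lemma 3.1, and call its transcript $\tau^0$. From now on, each sensor uses its decoded configuration in place of $\theta$.
2. Broadcast $\hat\theta$.
3. Stay silent until time $t$. Sensor 1 then broadcasts $c=\check\xi_{1,t}+\sqrt{M'}\zeta$, with $\zeta$ a fresh standard normal vector.
4. Subtract the public trajectory $A^{k-t}(0,c)$ from the state, and its image under $C$ from the measurements. Run the ideal rule with $t$ as time zero. The FC adds this trajectory back to its estimate. Before time $t+n$ it outputs zero.
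5. Sensor 1 raises an alarm at the first $k$ with $\sum_{j=t+n}^k|\check x_{1,j}-f_j|^2>B'(k-t)+B_0$. At that time and all later times, it broadcasts $\check x_{1,k}$, and the FC outputs this value instead.

Suppose first that all sensors use the true $\theta$ and that the alarm is disabled. Given $\hat\theta$, the vector $(\tau^0,\ c/\sqrt t,\ x_t-(0,c))$ is centered Gaussian. The covariance of $c/\sqrt t$ tends to

$$
\bar Q=\lim_{t\to\infty}\frac1t\sum_{j<t}A_c^jQ_c(A_c^j)^{\mathrm T}.
$$

This limit exists because $A_c$ is orthogonal. It is positive definite by controllability, and it does not depend on $\theta$. The cross-covariances of $c$ with the other two components stay bounded. The cross-covariance of those two components tends to zero. The full covariance therefore tends to the nonsingular matrix $\operatorname{diag}(I,\bar Q,\Sigma_{\theta,\hat\theta})$, and the law converges in total variation. Choose $t$ so that the distance is at most $\gamma$ for all $(\theta,\hat\theta)$. Everything after time $t$ is a function of this vector, of $(\theta,\hat\theta)$, and of fresh randomness.

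In the ideal model, (b) and (3) give $\limsup_kk^{-1}\sum_{j=n}^k|\check x_{1,j}-f_j|^2<B'$ almost surely. Choose $B_0$ so that the alarm has probability at most $\gamma$ there.

The real protocol can now be coupled with the ideal rule so that transcripts and errors agree outside an event of probability $3\gamma$. In this coupling, the ideal transcript consists of $\hat\theta$, an independent Gaussian sequence with a fixed law, and no alarm. It is thus $(\varepsilon,0)$-LDP. The real protocol is $(\varepsilon,3\gamma(1+e^\varepsilon))$-LDP.

On every sample path, the alarm rule ensures that

$$
\sum_{k=t+n}^T|x_k-f_k|^2\le2(B'T+B_0)+2\sum_{k=t+n}^T|\check x_{1,k}-x_k|^2.
$$

Use this bound and (3) on the exceptional event. It gives $\mathcal E_\theta\le\mathcal E_\theta^{\rm id}+6\gamma(B'+b)$. Let $\gamma\to0$. ∎

We now specify the FC. Consider the Kalman filter for configuration $\hat\theta$ and initial covariance $\Sigma_{\hat\theta,\hat\theta}$, which processes the sensors one at a time from time $n$ on. Let $P^-_{i,k}$ be its covariance just before sensor $i$ is processed at time $k$, and put

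$$
S_{i,k}=CP^-_{i,k}C^{\mathrm T}+\hat R_i,\qquad G_{i,k}=P^-_{i,k}C^{\mathrm T}S_{i,k}^{-1/2}.
$$

These sequences are bounded, and each measurement update subtracts $G_{i,k}G_{i,k}^{\mathrm T}$ from the covariance. The FC sets $f_k=0$ for $k<n$ and then computes

$$
f_k=Af_{k-1}+\sum_{i=1}^LG_{i,k}z_{i,k}.\tag{5}
$$

Along $\xi$, recursion (5) has no damping. If the report is false, the sensors must therefore realize the gains of the false model exactly. The next lemma shows that they can.

**Lemma 3.3 (Imitation).** If $M$ is large enough, there is a rule for the sensors that, together with (5), satisfies (a), (b) and $\sup_k\mathbb E[\,|x_k-f_k|^2\mid\hat\theta\,]\le B$. The constant $B$ does not depend on $\varepsilon$. When $\hat\theta=\theta$, the error covariance tends to $P_\theta$.

*Proof.* Fix $(\theta,\hat\theta)$, and let $\mathcal T$ denote the messages that precede the current one. All variables below are jointly Gaussian, so conditional covariances are deterministic.

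If $\hat\theta=\theta$, sensor $i$ sends its normalized innovation

$$
z_{i,k}=S_{i,k}^{-1/2}\big(y_{i,k}-C\,\mathbb E[x_k\mid\mathcal T]\big).
$$

Then (5) is the Kalman filter, and all the claims hold.

Now let $\hat\theta\ne\theta$. Write $G^c$ for the $\xi$-rows of $G_{i,k}$, and put

$$
\Pi=\operatorname{Cov}(\xi_k\mid\mathcal T),\quad U=\operatorname{Cov}(\check\xi_{i,k},\xi_k\mid\mathcal T),\quad V=\operatorname{Cov}(\check\xi_{i,k}\mid\mathcal T),\quad H=(G^c)^{\mathrm T}U^{-1}.
$$

With a fresh standard normal vector $\zeta_{i,k}$, sensor $i$ sends

$$
z_{i,k}=H\big(\check\xi_{i,k}-\mathbb E[\check\xi_{i,k}\mid\mathcal T]\big)+(I-HVH^{\mathrm T})^{1/2}\zeta_{i,k}.\tag{6}
$$

If the $\xi$-block is absent, this reads $z_{i,k}=\zeta_{i,k}$. Whenever (6) is well defined, $z_{i,k}$ is standard normal, is independent of $\mathcal T$, and has $\operatorname{Cov}(\xi_k,z_{i,k})=G^c$. It therefore moves the conditional mean of $\xi_k$ by $G^cz_{i,k}$ and subtracts $G^c(G^c)^{\mathrm T}$ from $\Pi$.

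We show by induction that (6) is always well defined. Up to the current message, $\Pi$ and the $\xi$-block of $P^-_{i,k}$ have obeyed the same recursion. Their difference starts at $MI+O(1)$ and is only conjugated by the orthogonal matrix $A_c$. Hence $\|\Pi-MI\|=O(1)$, uniformly in $i$, $k$ and $M$.

The covariance of $\check\xi_{i,k}-\xi_k$ is bounded independently of $M$, and conditioning only decreases it. By Cauchy–Schwarz, both $U$ and $V$ equal $MI+O(\sqrt M)$. For large $M$, it follows that $U$ is invertible, $\|H\|\le1$, and $HVH^{\mathrm T}\preceq I/2$. This closes the induction and proves (a).

Consequently, the $\xi$-part of $f_k$ is the conditional mean of $\xi_k$, and its error has bounded covariance. The sequences $x_k^s$ and $f_k^s$ are short-memory, since $A_s$ is Schur and the gains are bounded. By (3), it remains to show that the $\xi$-error is short-memory.

Write all plant and sensor noises as linear images of standard normal vectors. Let $X_k$ consist of $\xi_k$ and the standard vectors of the last $n$ steps. Given the past, (6) is equivalent to a linear observation of $X_k$ with bounded coefficients and independent noise of covariance at least $I/2$. Thus $\tilde X_k=X_k-\mathbb E[X_k\mid\tau_k]$ is a Kalman error. It is Gauss–Markov with bounded covariance. Moreover, for some $c_0>0$ and all $k\ge n$,

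$$
\operatorname{Cov}(\tilde X_{k+2n}\mid\tilde X_k)\succeq\operatorname{Cov}(X_{k+2n}\mid X_k,\tau_{k+2n})\succeq c_0I.
$$

For the last inequality, note that the $2nL$ new observations add only bounded precision to the noises of these $2n$ steps. By controllability, the linear map from those noises to $X_{k+2n}$ is onto. The canonical correlations at lag $2n$ are therefore bounded away from one, and the Markov property gives exponential decay.

There are finitely many pairs $(\theta,\hat\theta)$, so one $M$ and one $B$ serve for all of them. ∎

**Theorem 3.1 (Intrinsic mechanism).** If $A$ is power-bounded, there is a constant $c_1$, depending only on the plant, $\mathcal R$ and $L$, such that

$$
\Psi(\varepsilon,\delta)\le c_1e^{-\varepsilon}\qquad\text{for all }\varepsilon\ge0,\ \delta>0.
$$

*Proof.* By Lemma 3.3, $\mathcal E_\theta^{\rm id}-\operatorname{tr}P_\theta\le B\,\mathbb P(\hat\theta\ne\theta)\le BL(q-1)e^{-\varepsilon}$. Apply Lemma 3.2. ∎

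For a Schur plant, a mismatch of gains is forgotten over time. The sensors can then send their true innovations even after a false report.

**Theorem 3.2 (Schur plants).** If $A$ is Schur, there is a constant $c_2$, depending only on $A,C,Q,\alpha,\beta$, such that

$$
\Psi(\varepsilon,\delta)\le c_2\,\Delta^2\,\frac{q-1}{e^\varepsilon+q-1}\qquad\text{for all }L\ge2,\ \varepsilon\ge0,\ \delta>0.
$$

*Proof.* In the ideal model, let the sensors send the normalized innovations of the true configuration, and let the FC use (5). Property (a) holds. Denote by $G^\theta_{i,k}$ the gains of configuration $\theta$, by $G_i^\theta$ their limits, and by $\hat x_k$ the Kalman estimate in the ideal model. Then

$$
\hat x_k-f_k=A(\hat x_{k-1}-f_{k-1})+\sum_i\big(G^\theta_{i,k}-G^{\hat\theta}_{i,k}\big)z_{i,k}.
$$

This sequence and the Kalman error are both short-memory, which gives (b). They are orthogonal at each time. With $W=\sum_{j\ge0}(A^j)^{\mathrm T}A^j$, we obtain

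$$
\mathcal E^{\rm id}_\theta-\operatorname{tr}P_\theta=\mathbb E\sum_i\operatorname{tr}\big[(G_i^\theta-G_i^{\hat\theta})^{\mathrm T}W(G_i^\theta-G_i^{\hat\theta})\big].\tag{7}
$$

Let $d$ be the number of false reports. Replacing $\theta$ by $\hat\theta$ changes each partial sum $\sum_{j\le i}R_j^{-1}$ by at most $2\Delta d/(\alpha^2L)$ in norm. The steady-state prediction covariance $P^-$ is a smooth function of $\Lambda_\theta$, by the implicit function theorem and stability of the closed loop. It is thus Lipschitz and uniformly positive definite on $\{I/\beta\preceq\Lambda\preceq I/\alpha\}$. Hence

$$
P_i^-=\Big((P^-)^{-1}+C^{\mathrm T}\sum_{j<i}R_j^{-1}C\Big)^{-1}
$$

changes by $O(\Delta d/L)$. Since

$$
G_i^\theta=L^{-1/2}P_i^-C^{\mathrm T}\big(R_i/L+CP_i^-C^{\mathrm T}/L\big)^{-1/2},
$$

we get $\|G_i^\theta-G_i^{\hat\theta}\|=O\big(\Delta L^{-1/2}(\mathbf 1\{\hat R_i\ne R_i\}+d/L)\big)$. The sum in (7) is therefore $O(\Delta^2d/L)$. Finally, $\mathbb E\,d/L=(q-1)/(e^\varepsilon+q-1)$. Apply Lemma 3.2. ∎

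## 4 Lower Bounds for All Mechanisms

In this section $A$ is arbitrary. We first show that the order $e^{-\varepsilon}$ cannot be improved.

Fix a horizon $T$. Let $\omega$ be a standard normal vector that generates $x_0,w_1,\dots,w_T$. In the next two proofs, $\mathbb P_\theta$ denotes the joint law of $(\omega,\tau_T)$.

**Lemma 4.1 (Cut and paste).** Suppose that each coordinate of $\theta''$ agrees with that of $\theta$ or that of $\theta'$. Then every law $\mathbb M$ of $(\omega,\tau_T)$ satisfies

$$
D(\mathbb M\|\mathbb P_{\theta''})\le D(\mathbb M\|\mathbb P_\theta)+D(\mathbb M\|\mathbb P_{\theta'}).
$$

*Proof.* Let $U_i$ consist of the measurement noises and the seed of sensor $i$. Given $\omega$ and the first $l$ messages, the $U_i$ are independent, and the conditional law of $U_i$ has a version that depends on the configuration only through $R_i$. This is clear for $l=0$. It persists because, under this conditioning, the next message is a function of the speaker's $U_i$ and $R_i$ alone.

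So the conditional law of each message, given $\omega$ and the earlier messages, depends only on the speaker's covariance. Expand the three divergences by the chain rule. Every term on the left also occurs on the right, and all terms are nonnegative. ∎

**Theorem 4.1 (Optimality of the exponential rate).** There is a constant $c_3>0$, depending only on $A,C,Q,\Sigma_0,\alpha,\beta$, such that

$$
\Psi(\varepsilon,\delta)\ge c_3(1-2\delta)L^{-2}\Delta^2e^{-\varepsilon}\qquad\text{for all }\varepsilon\ge0,\ 0\le\delta<1/2.
$$

*Proof.* Let $R$ attain the maximum defining $\Delta$, and set

$$
\theta=(R,\bar R,\bar R,\dots,\bar R),\qquad\theta'=(\bar R,R,\bar R,\dots,\bar R).
$$

These configurations have the same total information $\Lambda$. The matrix $\Gamma=\Lambda-\Lambda_{\bar\theta}=R^{-1}-\bar R^{-1}$ is positive definite, with $\|\Gamma\|\ge\Delta/(\beta^2L)$. Below, $\kappa_1,\kappa_2,\dots$ are positive constants with the same dependence as $c_3$.

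*Step 1: a law close to both configurations.* Stack $Cx_1,\dots,Cx_T$ as $\mathbf H\omega$, and put $\boldsymbol\Lambda=I_T\otimes\Lambda$. Under both $\theta$ and $\theta'$, the posterior of $\omega$ given all measurements is

$$
\mathcal N_{\bar y}=\mathcal N(\Sigma\mathbf H^{\mathrm T}\boldsymbol\Lambda\bar y,\ \Sigma),\qquad\Sigma^{-1}=I+\mathbf H^{\mathrm T}\boldsymbol\Lambda\mathbf H.
$$

Since $\mathbf H\Sigma\mathbf H^{\mathrm T}\preceq\boldsymbol\Lambda^{-1}$, we have $D(\mathcal N_{y'}\|\mathcal N_y)\le|y'-y|^2/(2\alpha)$.

Each $P_k$ dominates the covariance obtained with information $I/\alpha$. The latter is positive definite and has a positive definite limit. So the gains $K_k$ have uniformly bounded left inverses $K_k^\dagger$. With $f_0=0$, define the transcript statistics

$$
\tilde y_k=CAf_{k-1}+K_k^\dagger(f_k-Af_{k-1}).
$$

By (2), the same formula with $\hat x$ in place of $f$ gives $\bar y_k$. Thus

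$$
|\tilde y-\bar y|^2\le\kappa_1\sum_{k\le T}|f_k-\hat x_k|^2.
$$

Let $\nu$ be the minimum of the laws of $\tau_T$ under $\theta$ and $\theta'$, and let $\mu$ be its mass. Both configurations are adjacent to $\bar\theta$, so

$$
\mu=\inf_S\big[\mathbb P_\theta(\tau_T\in S)+\mathbb P_{\theta'}(\tau_T\notin S)\big]\ge e^{-\varepsilon}(1-2\delta).
$$

Define $\mathbb M$ by drawing $\tau_T$ from $\nu/\mu$ and then $\omega$ from $\mathcal N_{\tilde y}$. Under $\theta$, the law of $\omega$ given $\tau_T$ is the mixture $\mathbb E_\theta[\mathcal N_{\bar y}\mid\tau_T]$. The density of $\nu/\mu$ with respect to the transcript law is at most $1/\mu$. The chain rule and convexity of relative entropy give

$$
D(\mathbb M\|\mathbb P_\theta)\le\log\frac1\mu+\frac{\kappa_2}\mu\sum_{k\le T}\mathbb E_\theta|f_k-\hat x_k|^2.\tag{8}
$$

The same bound holds for $\theta'$.

*Step 2: this law is far from the worst configuration.* Under $\bar\theta$, the law of $\omega$ given $\tau_T$ is a mixture of Gaussians with a common covariance $\bar\Sigma$, where

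$$
\Sigma^{-1}-\bar\Sigma^{-1}=\boldsymbol\Gamma:=\mathbf H^{\mathrm T}(I_T\otimes\Gamma)\mathbf H.
$$

Let $a$ be the mean of $\mathcal N_{\tilde y}$, and let $\phi(\omega)=-\frac12(\omega-a)^{\mathrm T}\boldsymbol\Gamma(\omega-a)$. Under any Gaussian with covariance $\bar\Sigma$,

$$
\mathbb E e^\phi\le\det(I+\boldsymbol\Gamma\bar\Sigma)^{-1/2}=\det(I-\boldsymbol\Gamma\Sigma)^{1/2}.
$$

The eigenvalues $\lambda_j$ of $\boldsymbol\Gamma\Sigma$ lie in $[0,1)$, and at most $mT$ of them are nonzero. Apply the inequality $D(p\|p')\ge\mathbb E_p\phi-\log\mathbb E_{p'}e^\phi$ conditionally on $\tau_T$. This yields

$$
D(\mathbb M\|\mathbb P_{\bar\theta})\ge\frac12\sum_j\big(-\log(1-\lambda_j)-\lambda_j\big)\ge\frac14\sum_j\lambda_j^2\ge\frac{(\operatorname{tr}\boldsymbol\Gamma\Sigma)^2}{4mT}.\tag{9}
$$

Take $n\le k\le T-n$ and a unit vector $g\in\mathbb R^n$. By controllability, some shift $h$ of $\omega$, of bounded norm, moves $x_k$ by $g$ and leaves $x_j$ unchanged for $|j-k|\ge n$. Hence $h^{\mathrm T}\Sigma^{-1}h\le\kappa_3$. By Cauchy–Schwarz, the posterior variance of $g^{\mathrm T}x_k$ is at least $1/\kappa_3$. As $C$ has full row rank, it follows that

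$$
\operatorname{tr}\boldsymbol\Gamma\Sigma\ge\kappa_4(T-2n)\|\Gamma\|.
$$

*Step 3: comparison.* Apply Lemma 4.1 with $\theta''=\bar\theta$, insert (8) and (9), divide by $T$, and let $T\to\infty$. Since $\mathbb E|x_k-f_k|^2=\operatorname{tr}P_k+\mathbb E|f_k-\hat x_k|^2$, we obtain

$$
(\mathcal E_\theta-\operatorname{tr}P_\theta)+(\mathcal E_{\theta'}-\operatorname{tr}P_{\theta'})\ge\kappa_5(1-2\delta)e^{-\varepsilon}\|\Gamma\|^2.\qquad∎
$$

We turn to plants that are not power-bounded. Let $\mathcal V$ be the space of real vectors in the span of

- the generalized eigenvectors of $A^{\mathrm T}$ with $|\lambda|>1$, and
- the eigenvectors of $A^{\mathrm T}$ with $|\lambda|=1$ that lie in the range of $A^{\mathrm T}-\lambda I$.

Then $\mathcal V\ne\{0\}$ exactly when $A$ is not power-bounded. Write

$$
e_k=x_k-f_k,\qquad Z_T(v)=\frac1T\sum_{k\le T}(v^{\mathrm T}e_k)^2.
$$

**Lemma 4.2 (Empirical optimality of the Kalman filter).** If $\mathcal E_\theta<\infty$, then $\mathbb E_\theta\big(v^{\mathrm T}P_\theta v-Z_T(v)\big)^+\to0$ for every $v\in\mathbb R^n$.

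*Proof.* Write $v^{\mathrm T}e_k=g_k+d_k$, where $g_k=v^{\mathrm T}(x_k-\hat x_k)$. Let $\mathcal Y_k$ be generated by all seeds and all measurements up to time $k$. Then $d_k$ is $\mathcal Y_k$-measurable, and $g_k$ is independent of $\mathcal Y_k$. For $j\le k$, joint Gaussianity gives $\mathbb E[g_jg_k\mid\mathcal Y_k]=\mathbb E g_jg_k$. Since $(g_k)$ is short-memory,

$$
\mathbb E\Big(\sum_{k\le T}g_kd_k\Big)^2=\sum_{j,k\le T}\mathbb E[g_jg_k]\,\mathbb E[d_jd_k]=O\Big(\sum_{k\le T}\mathbb E d_k^2\Big)=O(T).
$$

Now $Z_T(v)\ge T^{-1}\sum_kg_k^2+2T^{-1}\sum_kg_kd_k$. By (3), the right side tends to $v^{\mathrm T}P_\theta v$ in $L^2$. ∎

The next lemma is the reason for the dichotomy. Along $\mathcal V$, the FC can measure its own error without seeing the state.

**Lemma 4.3 (Self-audit).** Let $v\in\mathcal V$. There are functions $\hat Z_{T,r}$ of the transcript, not depending on $\theta$, such that

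$$
\lim_{r\to\infty}\limsup_{T\to\infty}\mathbb E_\theta\big|\hat Z_{T,r}-Z_T(v)\big|=0\qquad\text{whenever }\mathcal E_\theta<\infty.
$$

*Proof.* There are vectors $u_r$ with

$$
|u_r|+|(A^{\mathrm T})^ru_r-v|=O(1/r),\qquad\max_{0\le j\le r}|(A^{\mathrm T})^ju_r|=O(1).\tag{10}
$$

On the strictly unstable subspace, take $u_r=(A^{\mathrm T})^{-r}v$. If $|\lambda|=1$, $A^{\mathrm T}v=\lambda v$ and $A^{\mathrm T}u=\lambda u+v$, take $u_r=u/(r\lambda^{r-1})$. Linear combinations and real parts preserve (10).

Let $W_k=u_r^{\mathrm T}\sum_{j=1}^rA^{r-j}w_{k+j}$. Its variance $s_r^2=O(r)$ is known and does not depend on $\theta$. The observable quantity $h_k=u_r^{\mathrm T}(f_{k+r}-A^rf_k)$ satisfies

$$
h_k=v^{\mathrm T}e_k+W_k+b_k,\qquad b_k=\big((A^{\mathrm T})^ru_r-v\big)^{\mathrm T}e_k-u_r^{\mathrm T}e_{k+r}.
$$

Put $\hat Z_{T,r}=T^{-1}\sum_{k\le T}h_k^2-s_r^2$. Then $\hat Z_{T,r}-Z_T(v)$ is the time average of

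$$
(W_k^2-s_r^2)+2W_kv^{\mathrm T}e_k+\big[2b_k(W_k+v^{\mathrm T}e_k)+b_k^2\big].
$$

The variable $W_k$ is independent of everything up to time $k$. So each of the first two terms forms a centered, square-integrable sequence that is uncorrelated at lags of $r$ or more. For fixed $r$, their averages tend to zero in $L^2$, because $\mathcal E_\theta<\infty$.

By (10), the long-run mean square of $b_k$ is $O(r^{-2})$. By Cauchy–Schwarz, the long-run mean absolute value of the bracket is $O(r^{-1/2})$. ∎

**Lemma 4.4 (Strict monotonicity).** If $\theta\ne\bar\theta$, then $v^{\mathrm T}(P_{\bar\theta}-P_\theta)v>0$ for every nonzero $v\in\mathcal V$. Also, $\Psi_{\mathrm G}\ge c_4\Delta$, where $c_4>0$ depends only on $A,C,Q,\alpha,\beta$.

*Proof.* Let $K$ be the steady-state gain for $\bar\theta$, and put $F=(I-KC)A$. Under $\theta$, the filter with gain $K$ is no better than the optimal one. Therefore

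$$
P_{\bar\theta}-P_\theta\succeq\sum_{j\ge0}F^jK\big(\Lambda_{\bar\theta}^{-1}-\Lambda_\theta^{-1}\big)K^{\mathrm T}(F^j)^{\mathrm T},\tag{11}
$$

and the middle factor is positive definite.

If $v^{\mathrm T}(P_{\bar\theta}-P_\theta)v=0$, then $v^{\mathrm T}F^jK=0$ for all $j$. This filter, started at zero, then estimates $v^{\mathrm T}x_k$ by zero, so $v^{\mathrm T}x_k$ has bounded variance. Hence $Q^{1/2}(A^{\mathrm T})^jv\to0$, and controllability gives $(A^{\mathrm T})^jv\to0$. For $v\in\mathcal V$, this forces $v=0$.

For the second claim, take $\theta=(R,\dots,R)$ with $R$ attaining $\Delta$, and keep the term $j=0$ in (11). Its middle factor has norm $\Delta$. The smallest singular value of $K=P_{\bar\theta}C^{\mathrm T}\Lambda_{\bar\theta}$ is bounded below in terms of the stated data. ∎

**Theorem 4.2 (Plants that are not power-bounded).** Let $\Pi_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$, and put $\delta_d=\delta\sum_{j=0}^{d-1}e^{j\varepsilon}$. Suppose that $\theta$ differs from $\bar\theta$ at $d$ sensors. Every $(\varepsilon,\delta)$-LDP protocol with $\mathcal E_{\bar\theta}<\infty$ satisfies

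$$
\mathcal E_\theta-\operatorname{tr}P_\theta\ge(1-\delta_d)\operatorname{tr}\big[\Pi_{\mathcal V}(P_{\bar\theta}-P_\theta)\big].\tag{12}
$$

*Proof.* We may assume $\mathcal E_\theta<\infty$ and $\delta_d<1$. Iterating Definition 2.1 gives $\mathbb P_\theta(S)\le e^{d\varepsilon}\mathbb P_{\bar\theta}(S)+\delta_d$ for every transcript event $S$.

Fix $v\in\mathcal V$ and $\eta>0$. Put $p=v^{\mathrm T}P_\theta v$ and $\bar p=v^{\mathrm T}P_{\bar\theta}v$. Consider the transcript event $\{\hat Z_{T,r}<\bar p-2\eta\}$. By Lemmas 4.2 and 4.3, its probability under $\bar\theta$ tends to zero as $T\to\infty$ and then $r\to\infty$. Its probability under $\theta$ is thus at most $\delta_d$ in the same limit. Applying Lemma 4.3 under $\theta$ gives

$$
\limsup_{T\to\infty}\mathbb P_\theta\big(Z_T(v)<\bar p-3\eta\big)\le\delta_d.
$$

Pointwise,

$$
Z_T(v)\ge p+(\bar p-p-3\eta)^+\,\mathbf 1\{Z_T(v)\ge\bar p-3\eta\}-(p-Z_T(v))^+.
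$$

Take expectations, use Lemma 4.2, and let $\eta\to0$. We get

$$
\liminf_{T\to\infty}\mathbb E_\theta Z_T(v)\ge p+(1-\delta_d)(\bar p-p).
$$

For $v\perp\mathcal V$, Lemma 4.2 gives $\liminf_T\mathbb E_\theta Z_T(v)\ge v^{\mathrm T}P_\theta v$. Sum over an orthonormal basis adapted to $\mathcal V$. ∎

**Corollary 4.1 (Dichotomy).** Under the assumptions of Section 2, the following statements hold.

1. For fixed $\delta\in(0,1)$, $\lim_{\varepsilon\to\infty}\Psi(\varepsilon,\delta)=0$ if and only if $A$ is power-bounded.
2. If $A$ is power-bounded and $0<\delta<1/2$, then $\Psi(\varepsilon,\delta)=\Theta(e^{-\varepsilon})$. If $A$ is moreover Schur, then $\Psi(\varepsilon,\delta)=\Theta(\Delta^2e^{-\varepsilon})$, with constants depending only on the plant and on $L,q,\alpha,\beta,\delta$.
3. If $A$ is not power-bounded, then $\Psi(\varepsilon,\delta)\ge c_5(1-\delta)$, where $c_5>0$ does not depend on $\varepsilon$ or $\delta$.
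4. If all eigenvalues of $A$ lie outside the unit circle, then $(1-\delta_L)\Psi_{\mathrm G}\le\Psi(\varepsilon,\delta)\le\Psi_{\mathrm G}$. In particular, for every finite $\varepsilon$,
$$
\Psi(\varepsilon,0)=\lim_{\delta\downarrow0}\Psi(\varepsilon,\delta)=\Psi_{\mathrm G}.
$$

*Proof.* Part 2 combines Theorems 3.1, 3.2 and 4.1. Protocols with $\mathcal E_{\bar\theta}=\infty$ have infinite price, so they may be ignored. Part 3 is (12) with $d=1$, together with Lemma 4.4. Part 1 follows from part 3 and Theorem 3.1. In part 4 we have $\mathcal V=\mathbb R^n$, so (12) and (4) give the two bounds. ∎

**Remark 4.1.** If the eavesdropper were also given the state, it could compute $Z_T(v)$ for every $v$. The proof of (12) would then apply with $\mathcal V$ replaced by $\mathbb R^n$, for every $A$. The vanishing price in Section 3 is thus due to the hidden randomness of the plant.

## 5 Examples

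We apply the results to the two systems of [1], with $L=2$. The numbers are rounded solutions of Riccati equations.

### 5.1 One-Dimensional Case

After its known input is removed, the blood oxygen model has $A=0.2$, $C=1$, $Q=0.4$ and $\mathcal R=\{0.6,0.7\}$. Its steady-state quantities are as follows.

| $\theta$ | $P_\theta$ | $G_1^\theta$ | $G_2^\theta$ |
|---|---|---|---|
| $(0.6,0.6)$ | 0.1727 | 0.4055 | 0.2642 |
| $(0.6,0.7)$ | 0.1801 | 0.4057 | 0.2499 |
| $(0.7,0.6)$ | 0.1801 | 0.3870 | 0.2780 |
| $(0.7,0.7)$ | 0.1883 | 0.3872 | 0.2632 |

The Gaussian mechanism has price $\Psi_{\mathrm G}\approx1.56\times10^{-2}$. Formula (7) gives $\Psi(0,\delta)\le5\times10^{-4}$ for every $\delta>0$. Even at $\varepsilon=0$, the price is more than thirty times smaller.

### 5.2 High-Dimensional Case

The target tracking model has

$$
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad Q=0.1\begin{bmatrix}1/4&1/2\\1/2&1\end{bmatrix},\quad\mathcal R=\{0.1,0.2\}.
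$$

Its spectral radius is one, but it is not power-bounded, and $\mathcal V$ is the velocity axis. The optimal velocity error variance is $0.100$ with two poor sensors and about $0.079$ with two good ones. Theorem 4.2 and (4) give

$$
0.02\,\big(1-(1+e^\varepsilon)\delta\big)^+\le\Psi(\varepsilon,\delta)\le0.056.
$$

As $\delta\to0$, no private protocol with finite error in every configuration estimates the velocity better than two poor sensors do, whatever $\varepsilon$ is.

## 6 Conclusion

For sensors that hear each other and an FC with no measurements of its own, the price of lifetime covariance privacy with fixed $\delta\in(0,1)$ vanishes as $\varepsilon\to\infty$ exactly when the plant is power-bounded. For $\delta<1/2$, the optimal order is then $e^{-\varepsilon}$. Otherwise, future estimates reveal the mean square error of present ones in at least one direction, and a larger $\varepsilon$ cannot remove the cost.

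We have not determined the leading constant for power-bounded plants, its sharp dependence on $L$, or the exact price when $\mathcal V$ is a proper nonzero subspace. It also remains open whether the price can vanish with $\delta=0$ or with one-way links only.
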